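# Convexity of Generalized Log-Exp Functions without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Fang and Li characterized the convexity of $\Psi^{-1}(\sum_{i=1}^n w_i\phi_i(x_i))$ for twice differentiable functions of one variable, with $\Psi$ convex and increasing and the $\phi_i$ strictly convex. We obtain necessary and sufficient conditions, for $n\ge2$ and positive weights, when $\Psi$ is any strictly increasing function and the $\phi_i$ are any nonconstant functions on open convex subsets of real vector spaces. No continuity, differentiability or convexity of these functions is assumed. In the same setting we decide when a suitable $\Psi$ exists, give a formula for the best one, and extend the characterization to outer functions that are strictly increasing in each of $n$ variables. Finally, let $\Psi$ and all $\phi_i$ equal one strictly increasing function on an open interval, with range $R$, $(0,\infty)$ or $(-\infty,0)$. We show that convexity for a single weight vector forces this function to be a power or an exponential precisely when $\min_i w_i<1<\sum_i w_i$.

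**Key Words:** Convexity, generalized log-exp functions, quasi-arithmetic means, semiconvex functions, convexity index, least convex functions.

**AMS Subject Classifications:** 26B25, 52A41, 90C25, 26E60

## 1 Introduction

We write $R^n_{++}$ for the set of vectors in $R^n$ with positive components and $I^\circ$ for the interior of an interval $I$. A convex subset of a real vector space is called *open* if it meets every line in an open interval, possibly empty. Open convex sets in topological vector spaces have this property.

The log-exp function $\log\sum_i e^{x_i}$ and the $p$-norms are convex, although each applies a concave function to a sum of convex ones. To explain this, Zhao, Fang and Li [16] studied the functions

$$\Gamma_w(x)=\Psi^{-1}\Big(\sum_{i=1}^n w_i\phi_i(x_i)\Big),\qquad \Upsilon_w(x)=\phi^{-1}\Big(\sum_{i=1}^n w_i\phi(x_i)\Big),\tag{1}$$

where $w\in R^n_{++}$. The $\phi_i$ are the inner functions and $\Psi$ is the outer function. Their main result [16, Theorem 2.1] assumes that all these functions are twice differentiable on an open interval, that the $\phi_i$ are strictly convex, and that $\Psi$ is convex and strictly increasing. It states that $\Gamma_w$ is convex if and only if

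$$\Psi''(y)\sum_{i=1}^n w_i\frac{[\phi_i'(x_i)]^2}{\phi_i''(x_i)}\le[\Psi'(y)]^2,\qquad y=\Gamma_w(x).\tag{2}$$

Three lines of work have gone beyond these assumptions.

First, when $\sum_i w_i=1$, the function $\Upsilon_w$ is a quasi-arithmetic mean, whose convexity was already considered by Hardy, Littlewood and Pólya [8]. Weighted means were treated by Chudziak et al. [2]. Páles and Pasteczka [12] proved that the continuous generator of a convex quasi-arithmetic mean is automatically of class $C^2$, which reduces the problem to the smooth case. They also treated quasideviation means [13] and subadditive means [14]. Such a reduction is impossible for (1), as Remark 2.1 will show.

Second, Debreu and Koopmans [6] studied quasiconvex sums of nonconstant functions on finite-dimensional open convex sets. They proved that the summands are continuous and that all but at most one are convex. They also attached a convexity index to each summand. Crouzeix and Lindberg [4] described this index through the convexity or concavity of exponentials of the summand, and obtained a harmonic rule for sums. The index is a single number, so it governs quasiconvexity and exponential transformations but not a general $\Psi$.

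Third, Fenchel [7] asked when a function can be made convex by an increasing transformation. General criteria were given by Kannai [9] and by Connell and Rasmusen [3]. Debreu [5] proved that a least convex transform exists whenever a convex one does. These results do not express the answer for a sum in terms of its summands.

This leaves the question "For which inner functions and which increasing outer functions is $\Gamma_w$ convex, if nothing else is assumed?" Theorem 2.1 answers it for $n\ge 2$ and nonconstant inner functions on open convex sets of any dimension. The answer uses an index that depends on the level of the inner function. The harmonic rule then holds level by level, and the outer function is forced to have a one-sided bound on its second derivative.

Section 2 proves this theorem. Section 3 determines the weights for which the power and exponential functions found in [16] are the only generators with range $R$, $(0,\infty)$ or $(-\infty,0)$ that make $\Upsilon_w$ convex. Section 4 solves Fenchel's problem for separable sums by an explicit formula and treats outer functions of several variables. Section 5 contains closing remarks.

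## 2 Necessary and Sufficient Conditions for Convexity of $\Gamma_w$ without Smoothness

A function on an open subset of $R^m$ is *semiconvex* if, near each point, it becomes convex after adding a multiple of $\|x\|^2$. In one variable, $u'_+$ denotes the right derivative and $u''$ the derivative of $u'_+$.

**Definition 2.1.** A function $u$ on an open interval is *regular* if it is semiconvex and $u'_+$ is locally bounded below by a positive constant.

We use the following elementary facts.

**(F1)** A function that is locally the sum of a nondecreasing and an absolutely continuous function is nondecreasing if and only if its derivative is nonnegative almost everywhere (a.e.).

**(F2)** If $u$ is semiconvex on an interval, then $u''$ exists a.e. and is locally integrable, and $u$ has a second-order Taylor expansion wherever $u''$ exists. By (F1), $u$ is convex if and only if $u''\ge0$ a.e.

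**(F3)** A semiconvex function on an open convex subset of $R^m$ is convex if, at almost every point, it has a second-order expansion with positive semidefinite Hessian. Indeed, by Fubini's theorem and (F2) it is convex on almost every line of a given direction, and it is continuous.

**(F4)** If $f$ is semiconvex and $u$ is semiconvex and nondecreasing, then $u\circ f$ is semiconvex. Indeed, with locally uniform constants and $p=u'_+(f(z))\ge0$,
$$u(f(x))\ge u(f(z))+p\,(f(x)-f(z))-C\,(f(x)-f(z))^2.$$
Since $f$ is semiconvex and locally Lipschitz, this gives supporting paraboloids of locally uniform opening.

**(F5)** A continuous function $u$ is regular if and only if $u'_+$ exists and is positive everywhere, and $\log u'_+$ is locally the sum of a nondecreasing and a Lipschitz function. Regular functions are locally bi-Lipschitz, so they and their inverses preserve null sets. They are closed under composition and include the strictly increasing convex functions.

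A *branch* of a function $\phi$ on an open convex set $\Omega$ is a strictly increasing function of the form $\gamma(t)=\phi(x+td)$, with $t$ in an open interval. The first lemma shows that convexity can be tested on branches.

**Lemma 2.1.** *Let $\phi=\theta\circ g$, where $g$ is convex and nonconstant on an open convex set $\Omega$, and $\theta$ is continuous and strictly increasing on $g(\Omega)$. Put $I=\phi(\Omega)$.*

*(a) $I$ is an interval with no largest element. The branches of $\phi$ are continuous, and their ranges are open intervals whose union is $I^\circ$.*

*(b) Let $u$ be continuous and strictly increasing on $I^\circ$, and let $u\circ\gamma$ be convex for every branch $\gamma$. Then $u$ extends continuously to $I$, and $u\circ\phi$ is convex.*

**Proof.** The function $g$ is continuous on lines, so $I$ is an interval. If $\phi(z)<\phi(x)$, the convexity of $g$ shows that $t\mapsto\phi(x+t(x-z))$ is strictly increasing near $0$. This gives (a).

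On any line, $\phi$ is successively strictly decreasing, constant and strictly increasing, where some of the pieces may be absent. Suppose that $I$ has a least element $m$. A line through a minimizer and a nonminimizer then carries a branch $\gamma$ on $(0,1)$ with $\gamma(0+)=m$. The convex function $u\circ\gamma$ is bounded below, so $u(m+)$ is finite.

Now, on every line, $u\circ\phi$ is continuous and has the monotonicity pattern just described. It is convex on each piece, because the decreasing piece is a branch read backwards. Hence it is convex. $\square$

For a regular function $\gamma$, define $\kappa_\gamma$ a.e. on the range of $\gamma$ by

$$\kappa_\gamma(\gamma(t))=\frac{\gamma''(t)}{[\gamma'(t)]^2},$$

and put $\kappa_\gamma=+\infty$ off that range. This function is locally integrable on the range.

We call a nonconstant function $\phi$ *admissible* if $e^{\lambda\phi}$ is convex for some $\lambda>0$. These are the $r$-convex functions of Avriel [1], and they include all nonconstant convex functions. Lemma 2.1 applies to them. By (F5), their branches are regular, and $\kappa_\gamma\ge-\lambda$.

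**Definition 2.2.** The *level index* of an admissible function $\phi$ with range $I$ is

$$\kappa_\phi=\operatorname*{ess\,inf}_{\gamma}\ \kappa_\gamma\quad\text{on } I^\circ,$$

where $\gamma$ runs through the branches of $\phi$.

Thus $\kappa_\phi$ is the largest measurable function, modulo null sets, that lies a.e. below each $\kappa_\gamma$. Like every essential infimum of a family, it equals the pointwise infimum of a countable subfamily. It satisfies $\kappa_\phi\ge-\lambda$, and it is locally integrable by Lemma 2.1(a).

The index is easy to express in the usual cases. If $\Omega\subset R$, then $\kappa_\phi(s)$ is the minimum of $\phi''(t)/[\phi'(t)]^2$ over the at most two solutions of $\phi(t)=s$. If $\Omega\subset R^m$ and $\phi\in C^2$, each $\kappa_\gamma$ is continuous on its range, so

$$\kappa_\phi(s)=\inf\{d^T\nabla^2\phi(x)d:\ \phi(x)=s,\ d^T\nabla\phi(x)=1\}.$$

For positive definite Hessians this says that $1/\kappa_\phi(s)$ is the supremum of $\nabla\phi^T(\nabla^2\phi)^{-1}\nabla\phi$ on the level set.

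The next lemma is the source of all regularity in this paper. Its idea is that moving the second variable translates the outer function, so that we can average over translations.

**Lemma 2.2.** *Let $\gamma_1,\gamma_2$ be continuous and strictly increasing on open intervals, with ranges $J_1,J_2$. Let $h$ be continuous and strictly increasing on $J_1+J_2$. If $F(t_1,t_2)=h(\gamma_1(t_1)+\gamma_2(t_2))$ is convex, then $\gamma_1$, $\gamma_2$ and $h$ are regular.*

**Proof.** Put $\alpha=\gamma_1^{-1}$. For $(a,b)\in J_1\times J_2$, let $q(a,b)$ be the right partial derivative of $F$ in its first variable at $(\alpha(a),\gamma_2^{-1}(b))$. By convexity, $q$ is nondecreasing in $a$. It lies between backward and forward difference quotients of $F$ with a fixed small step, and these are continuous and positive. Hence $\log q$ is locally bounded. Moreover,

$$\lim_{\varepsilon\to0^+}\frac{h(a+b+\varepsilon)-h(a+b)}{\alpha(a+\varepsilon)-\alpha(a)}=q(a,b).$$

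So a finite derivative $h'_+(a+b)$ exists if and only if a finite derivative $\alpha'_+(a)$ exists, and then

$$h'_+(a+b)=q(a,b)\,\alpha'_+(a).\tag{3}$$

For each $a$, the monotone function $h$ is differentiable at $a+b$ for some $b$. Therefore $\alpha'_+(a)$ exists for every $a$, and (3) holds everywhere. If $\alpha'_+(a)=0$, then $h'_+=0$ on $a+J_2$ and the continuous function $h$ is constant there, which is impossible.

The measurable functions $M=\log h'_+$ and $L=\log\alpha'_+$ are thus finite, and

$$M(a+b)-L(a)=\log q(a,b).\tag{4}$$

Fixing $a$ shows that $M$ is locally bounded. Fixing $b$ then shows that $L$ is locally bounded. In particular, $h$ and $\alpha$ are locally bi-Lipschitz.

Average (4) over $b$ in a compact subinterval $B$ of $J_2$. The function $\overline M(a)=|B|^{-1}\int_BM(a+b)\,db$ is locally Lipschitz, and $\overline M-L$ is nondecreasing. Since $\log(\gamma_1)'_+=-L\circ\gamma_1$, (F5) shows that $\gamma_1$ is regular. By symmetry, so is $\gamma_2$.

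Finally, take $s$ near a given point $a_0+b_0$, and let $B$ be a small interval about $b_0$. By (4), $M(s)-L(s-b)$ is nondecreasing in $s$ for each $b\in B$. Averaging over $B$ shows that $M$ is locally the sum of a nondecreasing and a Lipschitz function. Hence $h$ is regular. $\square$

To state the main result, define for $c\in R^n$

$$P(c)=\inf\Big\{\sum_i c_ia_i^2:\ \sum_i a_i=1\Big\}.$$

By scaling and continuity, for every real $k$,

$$k\le P(c)\iff\sum_i c_ia_i^2\ge k\Big(\sum_i a_i\Big)^2\ \text{ for all } a\in R^n.\tag{5}$$

A direct calculation gives $P(c)=(\sum_i1/c_i)^{-1}$ in two cases:

- all $c_i\ge0$, with the convention $1/0=\infty$;
- exactly one $c_i$ is negative, the others are positive, and $\sum_i1/c_i<0$.

In all other cases $P(c)=-\infty$.

**Theorem 2.1.** *Let $n\ge2$ and $w\in R^n_{++}$. For $i=1,\dots,n$, let $\phi_i$ be a nonconstant real function on an open convex subset $\Omega_i$ of a real vector space. Put $I_i=\phi_i(\Omega_i)$ and $S=\sum_iw_iI_i$. Let $\Psi$ be a strictly increasing function whose range contains $S$, and let $h$ be the restriction of $\Psi^{-1}$ to $S$. Then $\Gamma_w$ is convex on $\Omega_1\times\dots\times\Omega_n$ if and only if the following conditions hold.*

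*(i) Every $\phi_i$ is admissible. In particular, $I_i$ and $S$ are intervals.*

*(ii) The function $h$ is continuous on $S$ and regular on $S^\circ$.*

*(iii) With $\kappa_i=\kappa_{\phi_i}$, for almost every $(s_1,\dots,s_n)\in I_1^\circ\times\dots\times I_n^\circ$,*

$$-\frac{h''(s)}{h'(s)}\le P\Big(\frac{\kappa_1(s_1)}{w_1},\dots,\frac{\kappa_n(s_n)}{w_n}\Big),\qquad s=\sum_iw_is_i.\tag{6}$$

**Proof.** Since $\kappa_{w_i\phi_i}(w_is_i)=\kappa_i(s_i)/w_i$, we may replace $\phi_i$ by $w_i\phi_i$ and assume that all weights equal $1$. Write $\Gamma=\Gamma_w$. We first suppose that $\Gamma$ is convex and proceed in four steps.

*Step 1: continuity.* The function $\Gamma$ is continuous on lines, so its range $Y=h(S)$ is an interval. The restriction of $\Psi$ to $Y$ has a countable set $D$ of discontinuities.

Fix $i$ and $x_i\in\Omega_i$, and denote the other variables by $x'$. The function $x'\mapsto\Gamma(x_i,x')$ is convex and nonconstant, so its range is a nondegenerate interval. Choose $x'$ with $\Gamma(x_i,x')\notin D$. Since

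$$\phi_i(z)=\Psi(\Gamma(z,x'))-\text{constant},\tag{7}$$

$\phi_i$ is continuous at $x_i$ along every line. Hence $I_i$ and $S$ are intervals. The strictly increasing map $h$ takes the interval $S$ onto the interval $Y$, so it is a homeomorphism. By (7), Lemma 2.1 applies to each $\phi_i$.

*Step 2: regularity.* Choose a branch $\gamma_i$ of each $\phi_i$. The function

$$F(t)=h\Big(\sum_i\gamma_i(t_i)\Big)\tag{8}$$

is the composition of $\Gamma$ with an affine map, so it is convex on an open box. Freeze all but two variables and apply Lemma 2.2. This shows that each $\gamma_i$ is regular, and that $h$ is regular near every value of $\sum_i\gamma_i(t_i)$. As the branches vary, these values cover $S^\circ=\sum_iI_i^\circ$. This proves (ii).

Put $s_i=\gamma_i(t_i)$ and $s=\sum_is_i$. By (F2), (F5) and Fubini's theorem, for almost every $t$ all the derivatives $\gamma_i''(t_i)$ and $h''(s)$ exist. Composing the Taylor expansions, we see that $F$ has a second-order expansion at $t$. Its Hessian form in the direction $d$ is

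$$h'(s)\Big[\sum_i\kappa_{\gamma_i}(s_i)a_i^2+\frac{h''(s)}{h'(s)}\Big(\sum_ia_i\Big)^2\Big],\qquad a_i=\gamma_i'(t_i)d_i.\tag{9}$$

Since $F$ is convex, for almost every $(s_1,\dots,s_n)$ in the product of the ranges of the $\gamma_i$,

$$\sum_i\kappa_{\gamma_i}(s_i)a_i^2\ge-\frac{h''(s)}{h'(s)}\Big(\sum_ia_i\Big)^2\quad\text{for all } a\in R^n.\tag{10}$$

*Step 3: admissibility.* Taking $a=(1,-1,0,\dots,0)$ in (10) gives $\kappa_{\gamma_1}(s_1)+\kappa_{\gamma_2}(s_2)\ge0$ a.e. Fix $\gamma_2$, and choose $\lambda>0$ such that $\kappa_{\gamma_2}\le\lambda$ on a set of positive measure. Then $\kappa_{\gamma_1}\ge-\lambda$ a.e. for every branch $\gamma_1$ of $\phi_1$. By (F2) and (F4), $e^{\lambda\gamma_1}$ is convex. Lemma 2.1(b) now shows that $e^{\lambda\phi_1}$ is convex. The same argument applies to each $\phi_i$, which proves (i).

*Step 4: the inequality.* For each $i$, choose a countable family of branches whose infimum is $\kappa_i$. Outside one null set, (10) holds for every choice of branches from these families whose ranges contain $s_1,\dots,s_n$, respectively. Taking the infimum in each summand and using (5) gives (iii).

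Conversely, assume (i)–(iii). Choose $u_i$ on $I_i^\circ$ with

$$u_i'(s)=\exp\Big(-\int^s\kappa_i\Big).$$

For a branch $\gamma$ of $\phi_i$, the function

$$\log(u_i\circ\gamma)'_+=(\log u_i')\circ\gamma+\log\gamma'_+$$

is locally the sum of an absolutely continuous and a nondecreasing function. Its derivative is $\gamma'\cdot(\kappa_\gamma-\kappa_i)\circ\gamma\ge0$ a.e. By (F1), $u_i\circ\gamma$ is convex. By Lemma 2.1(b), $u_i$ extends continuously to $I_i$ and $g_i=u_i\circ\phi_i$ is convex.

Let $\theta_i=u_i^{-1}$. On $u_i(I_i^\circ)$ we have $\log\theta_i'=(\int\kappa_i)\circ\theta_i$, and $\kappa_i$ is bounded below. Hence $\theta_i$ is regular there, with $\kappa_{\theta_i}=\kappa_i$. By (F4), the function

$$G(t)=h\Big(\sum_i\theta_i(t_i)\Big)\tag{11}$$

is semiconvex on the open box $\prod_iu_i(I_i^\circ)$. At almost every point it has a second-order expansion with Hessian form (9), where $\theta_i$ replaces $\gamma_i$. This form is nonnegative by (iii) and (5). By (F3), $G$ is convex on the open box.

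By continuity, $G$ is convex on $\prod_iu_i(I_i)$. It is also increasing in each variable. Therefore $\Gamma(x)=G(g_1(x_1),\dots,g_n(x_n))$ is convex. $\square$

The continuity in Step 1 and the argument of Step 3 have their counterparts for quasiconvex sums in [6, 4]. They are proved here because the spaces may have infinite dimension.

For convex data in one variable, the theorem identifies exactly what must be added to (2).

**Corollary 2.1.** *Let $n\ge2$ and $w\in R^n_{++}$. Let the $\phi_i$ be nonconstant convex functions on open intervals. Let $\Psi$ be convex and strictly increasing on an open interval, with range containing $S$. Then $\Gamma_w$ is convex if and only if both of the following hold:*

*(a) $\Psi$ has a locally Lipschitz derivative on the interior of the range of $\Gamma_w$;*

*(b) inequality (2) holds for almost every $x$ with $\phi_i'(x_i)\ne0$ for all $i$.*

*In (2) we use the conventions $c/0=\infty$ for $c>0$ and $0\cdot\infty=0$.*

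**Proof.** Condition (i) is automatic. The function $h$ is continuous, concave and strictly increasing. It is therefore regular exactly when its derivative is locally Lipschitz, which is equivalent to (a). In that case $-h''(s)/h'(s)=\Psi''(y)/[\Psi'(y)]^2$ a.e., where $y=h(s)$. Each $\phi_i$ has at most two maximal branches, and $P$ is nondecreasing in each variable. Hence (6) is equivalent to (b). $\square$

**Remark 2.1.** Condition (a) cannot be dropped: a piecewise linear convex $\Psi$ with a kink inside the range of $\Gamma_w$ satisfies (b), but $\Gamma_w$ is not convex.

Nor can (a) be strengthened to twice differentiability. Let $\rho(s)=s+\lfloor s\rfloor$ and define $h$ on $(0,\infty)$ by $h'(s)=\exp(-\int_1^s dr/\rho(r))$. Put $\phi=h^{-1}$, so that $\kappa_\phi=1/\rho$. Since $\rho$ is superadditive, $\phi^{-1}(\phi(x_1)+\phi(x_2))$ is convex. Yet $\phi''$ has jumps. Thus the $C^2$ theorem for means in [12] does not extend to (1).

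**Remark 2.2.** The assumption $n\ge2$ is essential. For $n=1$ and $w_1=1$, any strictly increasing $\Psi=\phi_1$ gives $\Gamma_w(x)=x$.

## 3 Functions that generate a convex $\Upsilon_w$

Power and exponential functions are shown in [16, Corollary 3.1] to generate convex functions $\Upsilon_w$. We now decide when there are no others. As in [16], we require the range of $\phi$ to be stable under positive linear combinations. The open intervals with this property are $R$, $(0,\infty)$ and $(-\infty,0)$.

The threshold on the weights below is the one in Matkowski's converse of Minkowski's inequality [10]. The functional inequality in the proof, required everywhere rather than a.e., is of the type studied by Matkowski and Pycia [11].

**Theorem 3.1.** *Let $n\ge2$, and fix $w\in R^n_{++}$ with $\min_iw_i<1<\sum_iw_i$. Let $\phi$ be strictly increasing on an open interval, with range $R$, $(0,\infty)$ or $(-\infty,0)$. Then $\Upsilon_w$ is convex if and only if $\phi(t)=c\,\phi_0(t-t_0)$, where $c>0$, $t_0\in R$, and $\phi_0$ is one of the following:*

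*(a) $e^{pt}$ on $R$, with $p>0$;*

*(b) $t^p$ on $(0,\infty)$, with $p\ge1$;*

*(c) $(-t)^{-p}$ on $(-\infty,0)$, with $p>0$;*

*(d) $-(-t)^p$ on $(-\infty,0)$, with $0<p\le1$;*

*(e) $t$ on $R$.*

*For every other $w\in R^n_{++}$, some $\phi$ with range $(0,\infty)$ outside this list makes $\Upsilon_w$ convex.*

**Proof.** Let $I$ be the range of $\phi$, and put $h=\phi^{-1}$ and $W=\sum_iw_i$. For the moment $w\in R^n_{++}$ is arbitrary.

Suppose that $\Upsilon_w$ is convex. By Theorem 2.1, both $\phi$ and $h$ are regular. Since $\log h'_+=-(\log\phi'_+)\circ h$, (F5) shows that $\log h'_+$ is locally Lipschitz. Also $\kappa:=\kappa_\phi=-h''/h'$ a.e. By (5) and (6), $\kappa(s_1)/w_1+\kappa(s_2)/w_2\ge0$ a.e., so $\kappa\ge0$ a.e. With $\rho=1/\kappa\in(0,\infty]$, inequality (6) becomes

$$\rho\Big(\sum_iw_is_i\Big)\ge\sum_iw_i\rho(s_i)\quad\text{a.e. on } I^n.\tag{12}$$

Conversely, suppose that $\log h'$ is locally Lipschitz and nonincreasing and that (12) holds. Then Theorem 2.1 shows that $\Upsilon_w$ is convex.

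For the listed functions, $\rho$ is infinite or a multiple of $|s|$ on a half-line, so (12) holds. If $W\le1$, then $\rho(s)=1+s$ satisfies (12) on $(0,\infty)$. If $\min_iw_i\ge1$, then $\rho(s)=s^2$ does. These choices, with $h'=\exp(-\int ds/\rho)$, prove the last assertion.

It remains to solve (12) when, say, $w_1<1<W$.

*Case 1: $I=R$.* Let $r=\operatorname{ess\,inf}\rho$. Inequality (12) gives $r\ge Wr$. It also gives $\rho(s)\ge w_1\rho(s_1)$ for almost every $(s,s_1)\in R^2$, so $r>0$. Hence $r=\infty$, and $h$ is affine. This is (e).

*Case 2: $I$ is a half-line.* Replacing $\rho(s)$ by $\rho(-s)$ if necessary, we may solve (12) on $(0,\infty)$. For $N>0$, the function $\rho_N(s)=\min\{\rho(s),Ns\}$ also satisfies (12). Let $\eta\ge0$ be continuous with compact support in $(0,\infty)$, and put

$$Q(s)=\int\rho_N(rs)\eta(r)\,dr.$$

This function is continuous and nonnegative. It satisfies (12) a.e., and hence everywhere. With $b=W-w_1$, we obtain

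$$Q(w_1s+bt)\ge w_1Q(s)+bQ(t)\quad\text{for all } s,t>0.\tag{13}$$

Consider the set

$$\Sigma=\{r>0:\ Q(rs)\ge rQ(s)\text{ for all } s>0\}.$$

It is closed in $(0,\infty)$, is closed under products, and contains $1$. By (13), it contains $w_1r+br'$ whenever it contains $r$ and $r'$. In particular, $W\in\Sigma$. Letting $t\to0^+$ in (13) and using $Q\ge0$, we also get $w_1\in\Sigma$.

Thus $\log\Sigma$ is a closed additive semigroup containing numbers of both signs, so it is a closed subgroup of $R$. It is not discrete, because the elements $w_1^k+b$ of $\Sigma$, $k\ge1$, accumulate at $b$. Hence $\Sigma=(0,\infty)$, and $Q$ is linear.

Letting $\eta$ run through an approximate identity at $1$, we see that $\rho_N$ is linear a.e. Letting $N\to\infty$, we get $\kappa(s)=\beta/|s|$ for some $\beta\ge0$. Therefore $h'(s)=As^{-\beta}$ if $I=(0,\infty)$, and $h'(s)=A|s|^\beta$ if $I=(-\infty,0)$, where $A>0$. In the first case, integration gives (a), (b) or (c) according as $\beta=1$, $\beta<1$ or $\beta>1$. In the second case it gives (d). $\square$

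## 4 Constructing the best outer function

We keep the notation of Theorem 2.1 and put $f(x)=\sum_iw_i\phi_i(x_i)$. For admissible inner functions and $s\in S^\circ$, define

$$K(s)=\operatorname{ess\,inf}\Big\{P\Big(\frac{\kappa_1(s_1)}{w_1},\dots,\frac{\kappa_n(s_n)}{w_n}\Big):\ s_i\in I_i^\circ,\ \sum_iw_is_i=s\Big\}.\tag{14}$$

The essential infimum refers to $(n-1)$-dimensional Lebesgue measure on the slice, and we use Borel versions of the $\kappa_i$. By Fubini's theorem, $K$ is measurable and is determined up to a null set, and condition (iii) is equivalent to

$$-h''/h'\le K\quad\text{a.e. on } S^\circ.\tag{15}$$

The left side is the Arrow–Pratt coefficient of $h$ [15]. The best outer function is obtained by making (15) an equality.

**Theorem 4.1.** *Let $n\ge2$ and $w\in R^n_{++}$, and let the $\phi_i$ be nonconstant functions on open convex sets. There is a strictly increasing $h$ on $S$ with $h\circ f$ convex if and only if every $\phi_i$ is admissible and $K$ is locally integrable on $S^\circ$. In that case, for any $s_0\in S^\circ$, the function*

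$$h_*(s)=\int_{s_0}^s\exp\Big(-\int_{s_0}^rK\Big)dr$$

*extends continuously to $S$. For strictly increasing $h$, the function $h\circ f$ is then convex if and only if $h\circ h_*^{-1}$ is convex.*

*If all $\phi_i$ are convex, these conditions hold, $h_*$ is concave with a locally Lipschitz derivative on $S^\circ$, and*

$$\frac1{K(s)}=\operatorname{ess\,sup}\Big\{\sum_i\frac{w_i}{\kappa_i(s_i)}:\ s_i\in I_i^\circ,\ \sum_iw_is_i=s\Big\}.$$

**Proof.** We first show that $K$ is locally bounded above whenever the $\phi_i$ are admissible. Fix $\bar s=\sum_iw_i\bar s_i$ with $\bar s_i\in I_i^\circ$. Choose neighborhoods $U$ of $\bar s$ and $V\subset I_1^\circ$ of $\bar s_1$ such that

$$s-w_1s_1\in\sum_{i\ge2}w_iI_i^\circ\quad\text{for } s\in U,\ s_1\in V.$$

Choose $C$ such that $E=\{s_1\in V:\kappa_1(s_1)\le C\}$ has positive measure. For each $s\in U$, the part of the slice in (14) on which $s_1\in E$ has positive measure. Since $P(c)\le c_1$, we get $K\le C/w_1$ on $U$.

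If $h\circ f$ is convex, Theorem 2.1 gives admissibility and (15). The left side of (15) is locally integrable, so $K$ is locally integrable.

Conversely, assume admissibility and local integrability. Since $K$ is locally bounded above, $h_*$ is regular on $S^\circ$ by (F5), and it satisfies (15) with equality. The proof of Theorem 2.1 shows that the function $G$ in (11), formed with $h_*$, is convex on the open box. That part of the proof did not use continuity at an endpoint of $S$.

If $S$ has a least element, then each $I_i$ has one, and the box has a finite lower corner. The convex function $G$ is bounded below on a segment ending at that corner. Hence $h_*$ has a finite limit at $\min S$. Theorem 2.1 now shows that $h_*\circ f$ is convex.

If $h\circ h_*^{-1}$ is convex and increasing, then $h\circ f$ is convex. If $h\circ f$ is convex, then $\log h'_+-\log h_*'$ has derivative $h''/h'+K\ge0$ a.e., so it is nondecreasing by (F1). Together with the continuity of $h$, this shows that $h\circ h_*^{-1}$ is convex.

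Finally, if all $\phi_i$ are convex, then $\kappa_i\ge0$. Thus $K$ is nonnegative and locally bounded, and the last assertions follow from the formula for $P$. $\square$

**Example 4.1.** Let $\phi_i(x_i)=\|x_i\|^{p_i}$ on nonzero normed spaces, with $p_i>1$, and put $p=\min_ip_i$. The convexity of the norm gives $\kappa_\gamma(s)\ge(p_i-1)/(p_is)$ for every branch, with equality on rays from the origin. Hence $K(s)=(p-1)/(ps)$, and $h_*(s)=s^{1/p}$ up to an affine change. So $\Psi^{-1}(\sum_iw_i\|x_i\|^{p_i})$ is convex if and only if $t\mapsto\Psi^{-1}(t^p)$ is convex on $[0,\infty)$. The norms need not be smooth or strictly convex.

**Example 4.2.** Let $a>0$ and $w=(1,1)$. Let $\phi_1,\phi_2$ be increasing $C^2$ functions of one variable, with range $(-1,1)$ and

$$\kappa_1(s)=-1+|s|^a,\qquad\kappa_2(s)=1+|s|^a.$$

They are obtained by inverting solutions of $-u_i''/u_i'=\kappa_i$. Then $e^{\phi_1}$ is convex and $e^{-\phi_2}$ is concave, so $f=\phi_1+\phi_2$ is quasiconvex for every $a$.

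Here $P=\kappa_1\kappa_2/(|s_1|^a+|s_2|^a)$. Using $\max_i|s_i|\ge|s|/2$ for the lower bound and points near $s_1=s_2=s/2$ for the upper bound, we obtain

$$-\frac{2}{|s/2|^{a}}\le K(s)\le-\frac{1-|s/2|^{2a}}{2|s/2|^a}\qquad(0<|s|<2).$$

Thus $f$ has a convex strictly increasing transform exactly when $a<1$. Even then, (ii) and (15) exclude every $h$ of class $C^2$. The global indices of [6, 4] cannot detect this threshold, since $\inf\kappa_1=-1$ and $\inf\kappa_2=1$ for all $a$.

**Example 4.3.** The closing section of [16] asks how many logarithms can be applied to a convex function without destroying convexity. Let $\ln_j$ be the $j$-fold logarithm, with $\ln_0s=s$. Suppose that the $\phi_i$ are convex and that $\ln_\ell$ is defined on $S$. By (15), $\ln_\ell f$ is convex if and only if

$$K(s)\ge\sum_{j=0}^{\ell-1}\frac1{\ln_0s\,\ln_1s\cdots\ln_js}\quad\text{a.e. on } S^\circ.$$

This answers the question for separable sums.

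We now replace $\Psi^{-1}(\sum_iw_is_i)$ by a general increasing function $H(s_1,\dots,s_n)$. A nonconstant convex function $g$ is *least convex* if every strictly increasing $v$ with $v\circ g$ convex is itself convex on the range of $g$. A *least convex transform* of $\phi$ is a least convex function $u\circ\phi$ with $u$ strictly increasing. For instance, $h_*\circ f$ in Theorem 4.1 is a least convex transform of $f$.

The following lemma is due to Debreu [5]. We include a proof suited to our setting.

**Lemma 4.1.** *Every nonconstant convex function $g_0$ on an open convex set has a least convex transform.*

**Proof.** Let $I$ be the range of $g_0$. For each branch $\gamma$, let $\mu_\gamma$ be the Stieltjes measure of the nondecreasing function $(\log\gamma'_+)\circ\gamma^{-1}$. Consider the nonnegative Radon measures on $I^\circ$ that are dominated by $\mu_\gamma$ on the range of every $\gamma$. This family is locally bounded and closed under maxima, so it has a largest element $\mu$.

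Choose a concave strictly increasing $u$ such that $-\log u'_+$ has Stieltjes measure $\mu$. Since $\mu_\gamma-\mu\ge0$, each $u\circ\gamma$ is convex. By Lemma 2.1(b), $u\circ g_0$ is convex.

Let $v$ be strictly increasing with $v\circ g_0$ convex. It maps an interval onto an interval, so it is continuous. On the range of a branch we have $v=(v\circ\gamma)\circ\gamma^{-1}$ with $v\circ\gamma$ convex. Hence $-\log v'_+$ has locally bounded variation, and its measure $\nu$ satisfies $\nu\le\mu_\gamma$ there. Therefore $\nu\le\nu^+\le\mu$. So $\log v'_+-\log u'_+$ is nondecreasing, and $v\circ u^{-1}$ is convex. $\square$

The standard composition rule says that an increasing convex function of convex functions is convex. The next theorem shows that this rule is also necessary when the inner functions depend on separate variables, once each is suitably rescaled. The rescaling does not depend on $H$.

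**Theorem 4.2.** *Let $\phi_1,\dots,\phi_n$ be nonconstant functions on open convex sets $\Omega_i$. Let $H$ be a real function on $\prod_i\phi_i(\Omega_i)$ that is strictly increasing in each variable. Then $H(\phi_1(x_1),\dots,\phi_n(x_n))$ is convex if and only if each $\phi_i$ has a least convex transform $g_i=u_i\circ\phi_i$ and*

$$G(t)=H(u_1^{-1}(t_1),\dots,u_n^{-1}(t_n))$$

*is convex on $\prod_ig_i(\Omega_i)$. Any choice of least convex transforms may be used.*

**Proof.** Sufficiency is the composition rule. For necessity, freezing all variables but $x_i$ gives a convex strictly increasing transform of $\phi_i$. So $g_i$ exists by Lemma 4.1.

It now suffices to prove the following claim and apply it to one variable after another. Let $g$ be least convex on $\Omega$, and let $Y$ be a convex set. Let $\Phi:g(\Omega)\times Y\to R$ be nondecreasing in its first variable. If $(x,y)\mapsto\Phi(g(x),y)$ is convex, then $\Phi$ is convex.

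Take two points $(t_0,y_0)$ and $(t_1,y_1)$ of the domain of $\Phi$, and write $(t_\tau,y_\tau)=(1-\tau)(t_0,y_0)+\tau(t_1,y_1)$. Fix $\sigma\in(0,1)$. For each $t\in g(\Omega)$, the function $\tau\mapsto\Phi(t,y_\tau)$ is convex on $[0,1]$, and hence bounded below. Let $p$ be a subgradient of $\tau\mapsto\Phi(t_\sigma,y_\tau)$ at $\sigma$, and define

$$v(t)=\inf_{0\le\tau\le1}\,[\Phi(t,y_\tau)-p\tau].$$

Then $v$ is finite and nondecreasing, and $v\circ g$ is convex by partial minimization. For $\varepsilon>0$, the function $v(t)+\varepsilon t$ is strictly increasing and its composition with $g$ is convex. It is therefore convex, and so is $v$. Consequently,

$$\Phi(t_\sigma,y_\sigma)-p\sigma=v(t_\sigma)\le(1-\sigma)v(t_0)+\sigma v(t_1)\le(1-\sigma)\Phi(t_0,y_0)+\sigma[\Phi(t_1,y_1)-p].$$

Canceling $p\sigma$ proves the claim. $\square$

## 5 Final remarks

For $n\ge2$, the convexity of $\Gamma_w$ depends on admissible inner functions only through their level indices. Convexity itself supplies the derivatives that the criterion needs, so the smoothness and convexity hypotheses of [16] can all be removed. When any outer function works, formula (14) produces one from which all the others are obtained by convex increasing changes of scale.

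Our results require open product domains and increasing outer functions, and the inner functions must depend on separate variables. They do not cover inner functions that share variables. Also, evaluating (14) is a global optimization problem over a slice, and we make no claim about its computational cost for large $n$.
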